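# A Hammersley-Clifford theorem for functions with values in an arbitrary group

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences allow a function of many variables to be written in terms of functions of few variables. Silvescu and Honavar proved this for functions with values in an Abelian group, in the form of a Hammersley-Clifford theorem. We remove the commutativity assumption, for functions on a product of finitely many sets and with factors in the same group as the function. The order of the factors now matters, and a clique may have to be used several times. We give a combinatorial condition on a sequence of cliques, called admissibility, and prove that in every group the Markov properties are equivalent to factorization along all admissible sequences. The condition is exact: every other sequence fails for some Markov function on finite domains with values in a finite 2-group. Over undirected graphs with $n$ vertices, the worst-case number of clique factors is $\Theta(3^{n/2})$, whereas $3^{n/3}$ suffice in Abelian groups. For chordal graphs, cycles and complete bipartite graphs, one factor per maximal clique suffices in every group.

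## 1 Introduction

The Hammersley-Clifford theorem says that a strictly positive distribution with the Markov property of a graph is a product of functions on the cliques of that graph [Besag '74, Lauritzen '96]. [Silvescu and Honavar '05] showed that the same holds for functions with values in any Abelian group. Their proof uses Moebius inversion, and it cancels terms after rearranging them freely.

Many functions take values in groups where this is not allowed. Examples are permutations, rigid motions and invertible matrices that depend on several parameters. Their definition of independence still makes sense there, so we may ask which factorizations it implies.

Much of the later work relaxes positivity and keeps real values, see [Geiger, Meek and Sturmfels '06], [Chandgotia '14] and [Kahle and Sullivant '24]. [Cernuschi-Frías '07] states the expansion over all subsets of variables for functions into an additively written group, and applies it to densities. Non-commuting factors occur in quantum Markov networks [Brown and Poulin '12], but these are operators on a tensor product, with a different notion of independence. [Amireddy, Srinivasan and Sudan '23] test sums of functions of few variables over Abelian groups, and remark that in the non-Abelian case it is unclear how many terms are needed. We know of no earlier Hammersley-Clifford theorem for arbitrary groups.

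Here we determine exactly which ordered factorizations follow from the Markov properties in all groups. The Abelian theorem is a particular case. We also determine the worst-case number of factors, for undirected graphs on $n$ vertices, up to a constant factor.

Section 2 defines independence and decomposition for ordered products. Section 3 contains the factorization theorem, its converse, and the bounds on the number of factors. Section 4 works out particular cases, and Section 5 discusses limitations and open questions. The proofs of the theorems are collected in the Appendix.

## 2 Decomposition and Independence

**Notation.** Let $V$ be a set of $n\ge1$ indices. The variable $\alpha\in V$ ranges over a nonempty set $\mathcal X_\alpha$. We put $\mathcal X_A=\prod_{\alpha\in A}\mathcal X_\alpha$ and $\mathcal X=\mathcal X_V$. Throughout, $\Gamma$ is a group written multiplicatively, and $f:\mathcal X\to\Gamma$. Parts of a partition may be empty.

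**Definition (factorization along a sequence):** Let $\sigma=(C_1,\dots,C_\ell)$, $\ell\ge1$, be a sequence of subsets of $V$, with repetitions allowed. We say that $f$ *factorizes along* $\sigma$ if there are functions $f_j:\mathcal X_{C_j}\to\Gamma$ with
$$f(x)=f_1(x_{C_1})\,f_2(x_{C_2})\cdots f_\ell(x_{C_\ell})\qquad\text{for all }x\in\mathcal X.\quad ■$$

**Definition (conditional independence):** For a partition $A,B,C$ of $V$, we write $I_f(A,B|C)$ if $f$ factorizes along $(A\cup C,\,B\cup C)$. ■

This is the definition of [Silvescu and Honavar '05], with the two factors kept in order.

**Example.** Let $u,v\in\Gamma$ be non-commuting elements, and let $f(x_1,x_2)=u^{x_1}v^{x_2}$ on $\{0,1\}^2$. Then $I_f(1,2|\emptyset)$ holds. However, $I_f(2,1|\emptyset)$ fails, because $f(x_1,1)f(x_1,0)^{-1}$ depends on $x_1$. ■

Thus independence need not be symmetric, and we will allow directed graphs. Also, a single factorization need not imply all the Markov properties, so the factorization property has to involve several orders.

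## 3 Independence & Decomposition in arbitrary groups

### 3.1 Markov properties

**Graph notions:** A *graph* is a pair $\mathcal G=(V,E)$, where $E$ is a set of ordered pairs of distinct vertices, called arcs. It is *undirected* if $E$ is symmetric. A *clique* is a set, possibly empty, in which every ordered pair of distinct vertices is an arc. We put $\mathcal N(\alpha)=\{\beta:(\alpha,\beta)\in E\}$.

**Definition (Markov properties):** Relative to $\mathcal G$, the function $f$ has the property

1. (P) if $I_f(\alpha,\beta\,|\,V\setminus\{\alpha,\beta\})$ whenever $\alpha\ne\beta$ and $(\alpha,\beta)\notin E$;
2. (L) if $I_f(\alpha,V\setminus(\{\alpha\}\cup\mathcal N(\alpha))\,|\,\mathcal N(\alpha))$ for all $\alpha$;
3. (G) if $I_f(A,B|C)$ for every partition with no arc from $A$ to $B$. ■

For undirected graphs these are the usual pairwise, local and global properties for saturated statements.

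**Theorem 1 (Markov properties equivalence):** *For every group and every graph,* (G) ⇔ (L) ⇔ (P).

**Proof.** See Appendix (6.1). ■

We call $f$ *Markov* when it has these properties.

### 3.2 Admissible sequences

Two intervals $[a,b]$ and $[c,d]$ *cross* if $a<c<b<d$ or $c<a<d<b$.

**Definition (schedule):** A *schedule* for $\sigma=(C_1,\dots,C_\ell)$ relative to $\mathcal G$ divides, for each vertex $\alpha$, the segment $[0,\ell+1]$ into consecutive closed intervals of positive length, each coloured red or blue. These are the intervals *owned* by $\alpha$, and the division points are its *cuts*. We require that:

1. every cut of $\alpha$ is an integer $j\in\{1,\dots,\ell\}$ with $\alpha\in C_j$;
2. the first interval of $\alpha$ is red and the last one is blue;
3. if $(\alpha,\beta)\in E$, no blue interval of $\alpha$ crosses a red interval of $\beta$.

The sequence $\sigma$ is *admissible* if it has a schedule. ■

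**Example.** For the undirected cycle $1,2,3,4$, take $\sigma=(\{1,2\},\{1,4\},\{2,3\},\{3,4\})$. Cut each vertex at the two positions where it occurs. Colour the middle interval $[1,3]$ of vertex 2 blue and the middle interval $[2,4]$ of vertex 4 red. The other middle intervals have length one and cross nothing. Opposite colours cross only between vertices 1 and 3 and between vertices 2 and 4, so $\sigma$ is admissible. ■

### 3.3 The factorization theorem

**Definition (factorization property):** The function $f$ has the property (F) if it factorizes along every admissible sequence of cliques of $\mathcal G$. ■

**Theorem 2 (factorization):** *Let $\mathcal G$ be any graph on $V$, let $\Gamma$ be any group, and let $f:\mathcal X\to\Gamma$.*

1. *The graph $\mathcal G$ has an admissible sequence of cliques.*
2. *If $f$ satisfies* (P)*, it factorizes along every admissible sequence of subsets of $V$.*
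3. (G) ⇔ (L) ⇔ (P) ⇔ (F).

**Proof.** See Appendix (6.2) and (6.3). ■

The proof replaces Moebius inversion by an action of a right-angled Coxeter group attached to $\mathcal G$. The factors it produces are explicit products of values of $f$ and their inverses.

### 3.4 Completeness

No sequence can be added to those in Theorem 2.

**Theorem 3 (completeness):** *Let $\sigma$ be a sequence of subsets of $V$ that is not admissible for $\mathcal G$. Then there are finite domains $\mathcal X_\alpha$, a finite 2-group $\Gamma$ and a Markov function $f:\mathcal X\to\Gamma$ that does not factorize along $\sigma$.*

**Proof.** See Appendix (6.4) and (6.5). ■

The main difficulty is that the factors $f_j$ are arbitrary functions, and need not be given by any formula in $f$. We handle this with a separation property of the Coxeter group and with Ramsey's theorem.

### 3.5 The number of factors

Let $\lambda(\mathcal G)$ be the least length of an admissible sequence of cliques. By Theorem 2, every Markov function is a product of $\lambda(\mathcal G)$ clique factors.

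Some Markov function into a finite 2-group needs this many. Indeed, there are finitely many shorter sequences of cliques, and Theorem 3 gives a counterexample for each. Take their direct product, forming products of the domains and of the groups. A factorization of this product would restrict to a factorization of each counterexample.

For a clique $K$, put $\mu(K)=\sum_{T\supseteq K}(-1)^{|T\setminus K|}$, where $T$ runs over cliques. Let $\|\mu\|=\sum_K|\mu(K)|$.

**Theorem 4 (number of factors):** *Let $\mathcal G$ be an undirected graph with $n$ vertices, $m$ maximal cliques and largest clique size $\omega$. Then:*

1. $\lambda(\mathcal G)\le\min\{3^{n/2},\ 3^\omega m,\ (2n+1)^{\log_2m}\}$.
2. $\lambda(\mathcal G)\ge(\|\mu\|-1)/(2\omega)$.
3. *If $\mathcal G$ is complete multipartite with $k$ parts of size two, then $\lambda(\mathcal G)\ge(3^k-1)/20$.*

**Proof.** See Appendix (6.6). ■

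**Corollary.** *The maximum of $\lambda$ over undirected graphs with $n$ vertices lies between $(3^{\lfloor n/2\rfloor}-1)/20$ and $3^{n/2}$.* ■

For odd $n$, add an isolated vertex to the graph in part 3. This does not decrease $\lambda$, since a schedule remains valid when a vertex is deleted.

In Abelian groups $m$ factors suffice, and $m\le3^{n/3}$ [Moon and Moser '65]. In general groups $m$ factors do not suffice. For $k=8$, the graph in part 3 has 256 maximal cliques and $\lambda\ge328$.

## 4 Particular Cases

**Abelian groups** When $\Gamma$ is Abelian, the factors can be collected into one for each maximal clique. Conversely, such a product satisfies (G), because no clique meets both $A$ and $B$. Thus, for undirected graphs, Theorem 2 becomes the factorization theorem of [Silvescu and Honavar '05].

**Chains** Suppose that each variable occurs in a nonempty run of consecutive members of $\sigma$, as in $f_1(x_0,x_1)f_2(x_1,x_2)\cdots f_\ell(x_{\ell-1},x_\ell)$. Let $(\alpha,\beta)$ be an arc unless the run of $\alpha$ ends strictly before that of $\beta$ begins. Cutting each vertex at all its occurrences gives a schedule, since the inner intervals have length one. Conversely, a factorization along $\sigma$ gives (P), by splitting the product after the last occurrence of $\alpha$. So, in every group, this single factorization is equivalent to (P).

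**Chordal graphs** The maximal cliques of an undirected chordal graph can be ordered so that each $C_l\cap(C_1\cup\dots\cup C_{l-1})$, $l>1$, lies in one earlier clique [Lauritzen '96]. Cut each vertex at all its occurrences, and colour every interval but its first blue.

Suppose that the red interval $[0,j]$ of $\alpha$ crosses an interval of a neighbour $\beta$. Then $\beta$ occurs before $j$ and $\beta\notin C_j$. Hence the first clique $C_l$ containing both vertices has $l>j$. But both occur before $l$, so some earlier clique contains both, a contradiction. Thus one factor per maximal clique suffices in every group.

**Cycles and complete bipartite graphs** List each edge of an undirected graph once, and cut each vertex at its edges. Consider the following rule for an interval of $\alpha$ whose interior contains a cut of a neighbour $\beta$: it is red if it precedes the edge $\alpha\beta$, and blue if it follows it.

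First and last intervals obey the rule automatically. Any colouring that obeys it is a schedule. Indeed, crossing intervals of $\alpha$ and $\beta$ each contain a cut of the other vertex in their interior, and lie on the same side of $\alpha\beta$, so they have the same colour.

For the cycle of length $n\ge4$, list the edges of the path $1,\dots,n-1$ in order, then $\{1,n\}$, then $\{n-1,n\}$. Only vertices $1$ and $n-1$ have an inner interval of length greater than one. Colouring these blue and red, respectively, obeys the rule.

For a complete bipartite graph, view the edges as the cells $(i,c)$ of a rectangle, with rows and columns as vertices. Use Cantor's zigzag order: sort by $i+c$, and then by increasing $i$ if $i+c$ is even and by decreasing $i$ if it is odd.

- The cells between $(i,c)$ and $(i,c+1)$ lie in columns $\le c$ if $i+c$ is even, and in columns $>c$ if it is odd. Colour this interval of row $i$ blue or red, respectively.
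- The cells between $(i,c)$ and $(i+1,c)$ lie in rows $>i$ if $i+c$ is even, and in rows $\le i$ if it is odd. Colour this interval of column $c$ red or blue, respectively.

The rule is obeyed. So in both families one factor per edge suffices in every group.

**Complete multipartite graphs** With $k$ parts of size $p$, we have $m=p^k$, $\omega=k$ and $\mu(K)=(1-p)^{k-|K|}$. Hence $\|\mu\|=(2p-1)^k$. Let $p\to\infty$ in Theorem 4. It follows that the supremum of $\lambda/m$ over undirected graphs with largest clique size $\omega$ lies between $2^{\omega-1}/\omega$ and $3^\omega$.

**Projective spaces** Subspace lattices are a standard source of large Moebius numbers, cf. [Goaoc et al. '15]. Fix $d\ge4$. Form an undirected graph from the projective space of $\mathbb F_q^d$, making the points a clique, the hyperplanes a clique, and joining incident pairs. Maximal cliques correspond to subspaces, so $m=O_d(q^{d^2/4})$.

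In the sum defining $\mu(\emptyset)$, the cliques with a given set $A$ of points cancel unless $A$ spans. Thus $\mu(\emptyset)=\sum_{A\text{ spanning}}(-1)^{|A|}=(-1)^dq^{d(d-1)/2}$, by the cross-cut theorem and the Moebius function of the subspace lattice [Rota '64]. Also $\omega\le2q^d$, so $\lambda=\Omega_d(m^{2-6/d})$ as $q\to\infty$. Hence, for each $\varepsilon>0$, there are arbitrarily large graphs with $\lambda\ge m^{2-\varepsilon}$.

## 5 Conclusion and Discussion

We have extended the Hammersley-Clifford theorem to functions with values in any group, and identified the factorizations that hold in all groups as those along admissible sequences. Clique factorizations always exist, but they may need exponentially more factors than in the Abelian case.

Two features of the negative results should be kept in mind. First, the group and the domains in Theorem 3 depend on the sequence. A particular group may allow further sequences, and we do not classify these. Second, the factors are required to lie in $\Gamma$, as in the Abelian theorem. This matters: our counterexamples are products of $2n$ one-variable functions in a larger group.

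We leave open which graphs satisfy $\lambda=m$, and whether $\lambda$ is bounded by a polynomial in $n$ and $m$.

## 6 Appendix - Proofs

### 6.1 Proof of Theorem 1 (Markov properties equivalence)

We first observe that $I_f(A,B|C)$ holds if and only if
$$f(a,b,c)\,f(a',b,c)^{-1}\ \text{ does not depend on }b,\tag{1}$$
for all $a,a'\in\mathcal X_A$ and $c\in\mathcal X_C$. Necessity follows by cancelling the second factor. For sufficiency, fix $a^*$ and $b^*$, and write
$$f(a,b,c)=\big[f(a,b^*,c)f(a^*,b^*,c)^{-1}\big]\,f(a^*,b,c).$$

(G) ⇒ (L) is a particular case. For (L) ⇒ (P), let $\beta\notin\{\alpha\}\cup\mathcal N(\alpha)$. In the factorization given by (L), the first factor omits $\beta$ and the second omits $\alpha$.

For (P) ⇒ (G), pass from $a$ to $a'$ one coordinate at a time. The ratio in (1) becomes a telescoping product of ratios, each involving a change of one coordinate $\alpha\in A$. By (P) and (1), each of them is unaffected by any coordinate $\beta\in B$. Hence so is their product. ■

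### 6.2 Schedules and a Coxeter group

Let $W$ be the group generated by *red* letters $r_\alpha$ and *blue* letters $b_\alpha$, for $\alpha\in V$, with the following relations:

- every letter has square 1;
- any two distinct red letters commute, and so do any two distinct blue letters;
- $b_\alpha$ commutes with $r_\beta$ if $\alpha\ne\beta$ and $(\alpha,\beta)\notin E$.

This is a right-angled Coxeter group. We use two theorems of Tits, see [Davis '08].

**(T1)** A word represents 1 if and only if it can be reduced to the empty word by deleting subwords $ss$ and swapping adjacent letters that are declared to commute.

**(T2)** The following action on the free $\mathbb Z$-module with a basis vector $e_t$ for each letter $t$ is faithful. The letter $s$ sends $e_s$ to $-e_s$, fixes $e_t$ if $s$ and $t$ are declared to commute, and sends $e_t$ to $e_t+2e_s$ otherwise.

We call $\alpha$ the *index* of $r_\alpha$ and $b_\alpha$. For $C\subseteq V$, let $U_C$ be the subgroup represented by words that use only indices in $C$, each an even number of times. Put
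$$r_S=\prod_{\alpha\in S}r_\alpha,\qquad b_S=\prod_{\alpha\in S}b_\alpha,\qquad\theta_S=r_Sb_S\in U_S.$$
If $A,B,C$ are disjoint and there is no arc from $A$ to $B$, then $b_A$ commutes with $r_B$. Therefore
$$\theta_{A\cup C}\,\theta_C^{-1}\,\theta_{B\cup C}=r_C\,r_Ab_Ar_Bb_B\,b_C=\theta_{A\cup B\cup C}.\tag{2}$$

**Lemma 1 (word criterion):** *The sequence $(C_1,\dots,C_\ell)$ is admissible if and only if $\theta_V\in U_{C_1}\cdots U_{C_\ell}$.*

**Proof.** Both directions use the standard pairing of cancelling letters. Two pairs of positions in a word *interleave* if the intervals they span cross.

(⇒) Take a schedule. Give each interval the letter determined by its owner and colour. Order all the intervals by length, with blue before red at equal lengths and the remaining ties broken arbitrarily.

For $0\le j\le\ell+1$, form a word $w_j$ as follows. First list the letters of the intervals ending at $j$, in increasing order. Then list those of the intervals starting at $j$, in decreasing order. We have $w_0=r_V$ and $w_{\ell+1}=b_V$. For $1\le j\le\ell$ we have $w_j\in U_{C_j}$, since each vertex cut at $j$ contributes two letters.

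Every interval gives a pair of equal letters in $w_0w_1\cdots w_{\ell+1}$. By the chosen order, intervals that are nested or have disjoint interiors give pairs that do not interleave. Crossing intervals have different owners, and their letters commute by condition 3.

Choose a pair whose two letters are closest together. Every letter between them belongs to an interleaving pair, so the chosen pair cancels. Repeating this gives $r_Vw_1\cdots w_\ell b_V=1$, that is, $\theta_V=w_1\cdots w_\ell$.

(⇐) Write $r_Vu_1\cdots u_\ell b_V=1$, with each $u_j$ a word as in the definition of $U_{C_j}$. Number these blocks from $0$ to $\ell+1$. Reduce the word by (T1), and pair the letters that are deleted together. If two pairs interleave, a letter of one must at some point be swapped with a letter of the other. Their letters are therefore distinct and declared to commute.

Let $p_1<\dots<p_{2t}$ be the positions with index $\alpha$. Their pairs do not interleave with each other, so the outermost ones have the form
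$$(p_1,p_{2i_1}),\ (p_{2i_1+1},p_{2i_2}),\ \dots,\ (p_{2i_e+1},p_{2t}).$$
Blocks $0$ and $\ell+1$ contain one of these positions each, and every other block contains an even number. Thus $p_{2i}$ and $p_{2i+1}$ always lie in a common block $j$, with $1\le j\le\ell$ and $\alpha\in C_j$.

Replace each outermost pair by the interval between its two block numbers, with the colour of its letter. Discard intervals of length zero. This divides $[0,\ell+1]$ in accordance with conditions 1 and 2. Crossing intervals come from interleaving pairs, so condition 3 holds as well. ■

### 6.3 Proof of Theorem 2 (factorization)

*Part 1.* If $S$ is not a clique, choose distinct $\alpha,\beta\in S$ with $(\alpha,\beta)\notin E$. Apply (2) with $A=\{\alpha\}$, $B=\{\beta\}$ and $C=S\setminus\{\alpha,\beta\}$. By induction on $|S|$, every $\theta_S$ is a product of elements $\theta_K^{\pm1}$ with $K\subseteq S$ a clique. Now take $S=V$ and use Lemma 1.

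*Part 2.* As in the classical proof, fix a base point $x^*\in\mathcal X$. Given $x\in\mathcal X$, put $g(S)=f(x_S,x^*_{V\setminus S})$. Let the letters act on the right on $2^V\times\Gamma$ by
$$(S,\gamma)\,r_\alpha=\big(S\triangle\{\alpha\},\ \gamma\,g(S)^{-1}g(S\triangle\{\alpha\})\big),\qquad(S,\gamma)\,b_\alpha=\big(S\triangle\{\alpha\},\ \gamma\big).\tag{3}$$
These maps are involutions, and those of the same colour commute.

Let $\alpha\ne\beta$ and $(\alpha,\beta)\notin E$. By (P), $f$ is a function omitting $\beta$ times a function omitting $\alpha$. The first factor cancels in $g(S)^{-1}g(S\triangle\{\beta\})$, so this ratio does not depend on whether $\alpha\in S$. This says that $b_\alpha$ and $r_\beta$ commute. Hence (3) defines an action of $W$.

For $u\in U_C$ we have $(\emptyset,\gamma)u=(\emptyset,\gamma\,\varphi_u(x))$, where $\varphi_u(x)$ is a fixed product of terms $g(S)^{\pm1}$ with $S\subseteq C$. So $\varphi_u$ depends only on $x_C$. By telescoping, $\varphi_{\theta_V}(x)=f(x^*)^{-1}f(x)$.

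If $\sigma$ is admissible, Lemma 1 gives $\theta_V=u_1\cdots u_\ell$ with $u_j\in U_{C_j}$. Therefore
$$f(x)=f(x^*)\,\varphi_{u_1}(x)\cdots\varphi_{u_\ell}(x).$$
Absorbing the constant into the first factor gives the factorization.

*Part 3.* It remains to prove (F) ⇒ (G). Let $A,B,C$ be a partition with no arc from $A$ to $B$. Expand the three terms on the left of (2) as in Part 1. By Lemma 1, we obtain an admissible sequence that consists of cliques inside $A\cup C$ followed by cliques inside $B\cup C$. A factorization along it gives $I_f(A,B|C)$. ■

### 6.4 Separation in finite 2-groups

We need to detect the failure of the word criterion in a finite 2-group. Results of this kind were proved for free groups by [Ribes and Zalesskii '94]. [Shepherd '24] separates products of convex-cocompact subgroups of right-angled Coxeter groups in finite quotients, but we need the quotient to be a 2-group. We give a direct proof. The splitting of a polygon and the counting modulo 2 are modelled on the free group case, cf. [Auinger and Steinberg '05].

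Let $\widehat W$ be the pro-2 completion of $W$. The matrices in (T2) are congruent to the identity modulo 2, so their reductions modulo $2^e$ generate 2-groups. Hence $W$ embeds in $\widehat W$.

For a set $A$ of letters, let $W_A$ be the subgroup it generates and $\widehat W_A$ its closure. For a letter $s$, let $\varepsilon_s:\widehat W\to\mathbb F_2$ be the continuous homomorphism that counts occurrences of $s$. We call the values $\varepsilon_s(u)$ the *parities* of $u$.

**Lemma 2 (approximation):** *If $u_j\in\widehat W_{A_j}$ and $u_1\cdots u_\ell=1$, there are $v_j\in W_{A_j}$ with $v_1\cdots v_\ell=1$ such that each $v_j$ has the same parities as $u_j$.*

**Proof.** Fix a letter $s$, and call $j$ *active* if $s\in A_j$.

*Claim.* Keeping the product and all parities, and leaving the inactive factors unchanged, we can replace each active $u_j$ by a finite product of copies of $s$ and elements of $\widehat W_{A_j\setminus\{s\}}$.

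The claim implies the lemma. Apply it, regard the resulting pieces as the factors of a longer equation, with letter sets $\{s\}$ or $A_j\setminus\{s\}$, and continue with the next letter. After all the letters have been treated, every piece is a letter or 1.

We prove the claim by induction on the number of active indices. It is trivial if there are none. Let $Z$ be the closed subgroup generated by the letters other than $s$ that are declared to commute with $s$. Put $g_0=1$ and $g_j=u_1\cdots u_j$, so that $g_\ell=1$. For active $j$, define the compact set
$$D_j=g_{j-1}\widehat W_{A_j}Z=g_j\widehat W_{A_j}Z.$$
Call distinct active indices $j,k$ *linked* if $D_j\cap D_k\ne\emptyset$. In that case there are $a\in\widehat W_{A_j}$, $c\in\widehat W_{A_k}$ and $z\in Z$ with
$$a\,y\,c=z,\qquad y=g_j^{-1}g_{k-1}.\tag{4}$$
Here $y$ is the product of the factors strictly between $j$ and $k$, read cyclically forward from $j$.

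*Case 1: some linked $j<k$ are not cyclically consecutive among the active indices.* By (4),
$$a\,u_{j+1}\cdots u_{k-1}\,c\,z^{-1}=1,\qquad u_1\cdots u_{j-1}\,(u_ja^{-1})\,z\,(c^{-1}u_k)\,u_{k+1}\cdots u_\ell=1.$$
The factors $z^{\pm1}$ are inactive, so each equation has fewer active factors than the original one. Apply the claim to both. It leaves $z$ unchanged, so we can substitute the first new equation into the second. Merging the two pieces of $u_j$, and the two pieces of $u_k$, gives the claim.

*Case 2: all linked pairs are cyclically consecutive.* We first show that $\sum\varepsilon_s(u_j)=0$ over each connected component of the graph of linked pairs.

By compactness, there is an open normal subgroup $N$ such that $D_jN$ and $D_kN$ are disjoint for all unlinked pairs. Let $\Omega$ be the finite set of left cosets of $NZ\langle s\rangle$, with trivial coset $o$. Since $D_jZ\langle s\rangle=D_j$, the images $\Omega_j$ of the sets $D_j$ in $\Omega$ are disjoint for unlinked pairs.

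Map $W$ to $\mathbb F_2^\Omega\rtimes(\widehat W/N)$ by $s\mapsto(\mathbf 1_o,sN)$, and $t\mapsto(0,tN)$ for the other letters $t$. The relations are respected, because $s$ and the letters in $Z$ fix $o$. The target is a finite 2-group, so the map extends continuously to $\widehat W$. Its first coordinate $\xi$ satisfies $\xi(uv)=\xi(u)+u\,\xi(v)$.

For $u\in\widehat W_A$, the vector $\xi(u)$ is supported on the image of $\widehat W_A$, has coordinate sum $\varepsilon_s(u)$, and vanishes if $s\notin A$. This is clear for words and follows in general by continuity. Now
$$0=\xi(u_1\cdots u_\ell)=\sum_{j\text{ active}}g_{j-1}\,\xi(u_j),$$
and the $j$-th term is supported on $\Omega_j$. Summing the coordinates over the union of the $\Omega_j$ in one component proves the assertion.

In a connected graph, every even set of vertices is the set of odd-degree vertices of some subgraph. So there is a set $\mathcal T$ of linked pairs such that each active $j$ belongs to $\varepsilon_s(u_j)$ of them, modulo 2.

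Let $\delta$ be the continuous endomorphism of $\widehat W$ that kills $s$ and fixes the other letters. Replace every $u_j$ by $\delta(u_j)$. This preserves the product, the inactive factors, and all parities except those of $s$, which become zero.

Write each pair of $\mathcal T$ as $(j,k)$, where $k$ is the next active index after $j$ in cyclic order. Then $y$ in (4) is a product of inactive factors, so $\delta(a)\,y\,\delta(c)=z$. Multiply the $j$-th factor on the right by $\delta(a)^{-1}s\,\delta(a)$, and the $k$-th factor on the left by $\delta(c)\,s\,\delta(c)^{-1}$. Since $szs=z$,
$$\delta(a)^{-1}s\,\delta(a)\cdot y\cdot\delta(c)\,s\,\delta(c)^{-1}=\delta(a)^{-1}z\,\delta(c)^{-1}=y.$$
So the cyclic product remains 1. Different pairs of $\mathcal T$ use different gaps between active factors, so all these changes can be made together. They restore the parities of $s$ and preserve the others, which proves the claim. ■

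**Lemma 3 (separation):** *If $(C_1,\dots,C_\ell)$ is not admissible, there is a homomorphism $\pi$ from $W$ onto a finite 2-group such that $\pi(\theta_V)\notin\pi(U_{C_1})\cdots\pi(U_{C_\ell})$.*

**Proof.** Suppose not. By compactness, $r_Vu_1\cdots u_\ell b_V=1$ in $\widehat W$, with $u_j$ in the closure of $U_{C_j}$. In particular, $\varepsilon_{r_\alpha}(u_j)=\varepsilon_{b_\alpha}(u_j)$ for all $\alpha$.

Apply Lemma 2. Use the red letters for the first factor, the blue letters for the last, and the letters with indices in $C_j$ for $u_j$. The first and last factors are determined by their parities, so they do not change. Each $u_j$ is replaced by an element of $U_{C_j}$. By Lemma 1 the sequence is admissible, a contradiction. ■

### 6.5 Proof of Theorem 3 (completeness)

Let $\pi:W\to Q$ be given by Lemma 3, and put $h(S)=\pi(\theta_S)$.

*The function.* Take every domain to be $[q]=\{1,\dots,q\}$, with $q$ to be chosen. Let $\mathcal R=\{0,1\}^{V\times[q]}$. Define $f:\mathcal X\to Q^{\mathcal R}$ by
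$$f(x)(\rho)=h\big(\{\alpha:\rho_{\alpha,x_\alpha}=1\}\big).$$
Let $\Gamma$ be the subgroup generated by the values of $f$. It is a finite 2-group. By (2), condition (1) holds in each coordinate $\rho$ whenever there is no arc from $A$ to $B$. Hence $f$ is Markov as a function into $\Gamma$.

*Bounded degree.* We use the representation of products in $p$-groups by polynomials of bounded degree, cf. [Barrington, Straubing and Thérien '90]. The augmentation ideal $J$ of the group algebra $\mathbb F_2[Q]$ is nilpotent, because $Q$ is a finite 2-group. Say $J^d=0$.

Every function $\mathcal R\to\mathbb F_2[Q]$ is a unique multilinear polynomial in the variables $\rho_{\alpha,a}$, with monomials indexed by sets $M\subseteq V\times[q]$. The function $f(x)-1$ takes values in $J$ and depends on at most $n$ variables. So it has coefficients in $J$ and degree at most $n$. Every element of the finite group $\Gamma$ is a product of values of $f$. Expanding the product shows that it has degree at most $nd$, a bound independent of $q$.

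*A homogeneous set.* Suppose that $f(x)=f_1(x_{C_1})\cdots f_\ell(x_{C_\ell})$ with all factors in $\Gamma$. For $y\in[q]^{C_j}$ and $|M|\le nd$, let $c(j,y,M)$ be the coefficient of the monomial $M$ in $f_j(y)$.

The *support* of $(y,M)$ is the set of elements of $[q]$ that occur in it. It has size at most $n+nd$. Two such pairs have the same *shape* if the increasing bijection between their supports carries one to the other.

Colour each subset of $[q]$ of size at most $n+nd$ by the table of the coefficients $c(j,y,M)$ with that support, indexed by $j$ and the shape. The number of colours is bounded independently of $q$ and of the factorization.

Fix a power of two $N>nd$. By Ramsey's theorem, if $q$ was chosen large enough, there is a set $H\subseteq[q]$ of size $nN$ with the following property: for supports inside $H$, the coefficient $c(j,y,M)$ depends only on $j$ and the shape.

*The contradiction.* Divide $H$ into consecutive blocks $H_\alpha$ of size $N$, one for each $\alpha\in V$. Choose $x_\alpha\in H_\alpha$, and set $\rho_{\alpha,a}=1$ exactly when $a\in H_\alpha$. Then $f(x)(\rho)=h(V)$.

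The value $f_j(x_{C_j})(\rho)$ is the sum of $c(j,x_{C_j},M)$ over the sets $M=\bigcup_\alpha\{\alpha\}\times M_\alpha$ with $M_\alpha\subseteq H_\alpha$ and $|M|\le nd$. Group the terms according to the sets $M_\alpha$ for $\alpha\in C_j$, and the sizes $k_\alpha=|M_\alpha|$ for $\alpha\notin C_j$.

Within a group the shape is constant, since for $\alpha\notin C_j$ the block $H_\alpha$ contains no entry of $x_{C_j}$. The group has $\prod_{\alpha\notin C_j}\binom N{k_\alpha}$ terms. As $N$ is a power of two and $k_\alpha<N$, this number is even unless all these $k_\alpha$ vanish. Therefore
$$f_j(x_{C_j})(\rho)=f_j(x_{C_j})(\rho^j),$$
where $\rho^j$ is obtained from $\rho$ by setting to zero all entries with $\alpha\notin C_j$.

At the coordinate $\rho^j$, each generator of $\Gamma$ takes a value $h(S)$ with $S\subseteq C_j$. So every element of $\Gamma$ takes a value in $\pi(U_{C_j})$ there. It follows that $h(V)\in\pi(U_{C_1})\cdots\pi(U_{C_\ell})$, contrary to the choice of $\pi$. ■

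### 6.6 Proof of Theorem 4 (number of factors)

*Part 1.* For $S\subseteq V$, let $\nu(S)$ be the least number with the following property. For every clique $T$ that is disjoint from $S$ and completely joined to it, $\theta_{S\cup T}$ is a product of at most $\nu(S)$ elements $\theta_K^{\pm1}$ with $K$ a clique. By Lemma 1, $\lambda(\mathcal G)\le\nu(V)$.

If $S$ is a clique, then $\nu(S)\le1$. If $\alpha\in S$ is adjacent to all the rest of $S$, we can move it to $T$, so $\nu(S)\le\nu(S\setminus\{\alpha\})$. For any $\alpha\in S$, apply (2) with $B=\{\alpha\}$, $C=(S\cap\mathcal N(\alpha))\cup T$ and $A$ the remainder of $S$. This gives
$$\nu(S)\le\nu(S\setminus\{\alpha\})+2\,\nu(S\cap\mathcal N(\alpha)).\tag{5}$$
Each of the three bounds follows by induction on $s=|S|$.

First, $\nu(S)\le3^{s/2}$. If some $\alpha$ has at least two non-neighbours in $S$, then (5) gives $3^{(s-1)/2}+2\cdot3^{(s-3)/2}=5\cdot3^{(s-3)/2}\le3^{s/2}$. Otherwise, either $S$ is a clique, or it has non-adjacent vertices $\alpha,\beta$ that are adjacent to all its other vertices. In the latter case (5) gives $\nu(S)\le3\,\nu(S\setminus\{\alpha,\beta\})$.

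Second, the sum of $2^{|K|}$ over the cliques $K\subseteq S$ satisfies (5) with equality, and equals 1 for $S=\emptyset$. It therefore bounds $\nu(S)$. For $S=V$ this sum is at most $3^\omega m$.

Third, let $m(S)$ be the number of maximal cliques of the subgraph on $S$, and put $t=\lfloor\log_2m(S)\rfloor$. We show that $\nu(S)\le(2s+1)^t$. If $S$ is not a clique, one of two non-adjacent vertices, say $\alpha$, lies in at most half of the maximal cliques. Then $m(S\cap\mathcal N(\alpha))\le m(S)/2$, while $m(S\setminus\{\alpha\})\le m(S)$. So (5) gives $(2s-1)^t+2(2s-1)^{t-1}\le(2s+1)^t$.

*Part 2.* Take a schedule for a sequence of $\ell$ cliques, and the words $w_1,\dots,w_\ell$ from the proof of Lemma 1. Let $R$ be the total number of maximal runs of red letters in these words.

For a clique $T$, let $g_T(S)$ be 1 if $T\subseteq S$ and 0 otherwise. This is a Markov function from $\{0,1\}^V$ to the additive group $\mathbb Z$. Apply the action (3) for $g_T$ to the identity $\theta_V=w_1\cdots w_\ell$, starting from $(\emptyset,0)$. Each red run contributes one difference $g_T(K')-g_T(K)$, where $K$ and $K'$ are cliques that do not depend on $T$. Thus there are integers $c(K)$ with
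$$1=g_T(V)=\sum_{K\supseteq T}c(K)\quad\text{for every clique }T,\qquad\sum_K|c(K)|\le1+2R.$$
Moebius inversion gives $c=\mu$, so
$$\|\mu\|\le1+2R.\tag{6}$$
Each $w_j$ has at most $2\omega$ letters, and hence at most $\omega$ red runs. So $R\le\omega\ell$, and Part 2 follows.

*Part 3.* Here $\mu(K)=(-1)^{k-|K|}$ and there are $3^k$ cliques, so $\|\mu\|=3^k$. By (6), it suffices to prove $R\le10\ell$.

For $1\le j\le\ell$, list the intervals ending at $j$ in increasing order. A *closing turn* is a red interval immediately followed by a blue one in such a list. Define *opening turns* in the same way, from the increasing lists of intervals starting at $j$. A list has at most one more red run than it has turns. So $R$ is at most $2\ell$ plus the total number of turns.

Fix a maximal clique $T$, and consider the closing turns with both owners in $T$. Blue precedes red at equal lengths. So such a turn consists of a red interval $[i,j]$ and a blue interval $[i',j]$ with $i'<i$, and in particular $1\le i\le\ell$.

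We claim that $i$ determines the turn. Given $i$ and $j$, the red interval must be the last copy of $[i,j]$ in its list. Suppose that two turns have the same $i$ and right endpoints $j_1<j_2$. Then the blue interval $[i',j_1]$ of the first crosses the red interval $[i,j_2]$ of the second. Their owners lie in $T$, so they are equal or adjacent, and both are impossible.

Hence at most $\ell$ closing turns have both owners in $T$. By reflection, the same holds for opening turns.

The two owners of any turn are distinct members of a clique $C_j$, so they lie in different parts. A uniformly random maximal clique contains both with probability $1/4$. Averaging over $T$ shows that there are at most $8\ell$ turns in all. Thus $R\le10\ell$, and (6) gives $3^k\le1+20\ell$. ■
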